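# Iterated-Logarithm Convergence of Triangularized Orthogonalization-free Method

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how the triangularized orthogonalization-free method (TriOFM) behaves when it has more columns than the matrix has negative eigenvalues. We consider any real symmetric matrix with $q$ negative and $m\ge1$ nonpositive eigenvalues, initial points in a bounded domain, and a small constant stepsize $\alpha$. For almost every initial point, the first $q$ columns converge linearly to scaled eigenvectors. The surplus columns split into consecutive groups of $m$, whose lengths at iteration $t$ are asymptotic to
$$(2\alpha t)^{-1/2},\qquad (2\alpha t\log t)^{-1/2},\qquad (2\alpha t\log t\,\log\log t)^{-1/2},\qquad\dots$$
After rescaling, each complete group converges to an orthonormal basis of the nonpositive spectral subspace. We also classify the trajectories from all remaining initial points in the domain. For a nonsingular matrix, the patterns of rates are described by standard Young tableaux. With the earlier columns fixed, we compute the Hausdorff dimension of the set of initial vectors that give a column each possible behavior.

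## 1 Introduction

Orthogonalization-free methods (OFMs) compute low-lying eigenpairs of a symmetric matrix $A\in\mathbb R^{n\times n}$ by unconstrained minimization. A standard objective is
$$f(X)=\|A+XX^\top\|_F^2,\qquad X\in\mathbb R^{n\times p}.\tag{1.1}$$
Gao, Li and Lu [1, 2] triangularized its gradient, so that each column sees only its predecessors. The resulting method, TriOFM, converges to individual eigenvectors. Their analysis assumes that $p$ is at most the number $q$ of negative eigenvalues. When one wants all eigenvalues below a threshold, however, $q$ is part of the answer, and it is natural to overestimate it.

This paper asks what the surplus columns do. They have no negative eigenvalue left to find, so one expects them to tend to zero. Typically they do, but on the way they repeat the computation on slower and slower clocks. The first group builds an orthonormal basis on the clock $\log t$, the next builds another on the clock $\log\log t$, and this continues as long as there are columns.

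### 1.1 Related Work

The closest works are [1] and [2]. For $p\le q$ and separated eigenvalues, the former proves local linear convergence of TriOFM. The latter proves convergence from almost every initial point in a bounded domain, without a rate. The minimizers of (1.1) for $p>q$ are recorded in [1], but the iteration is not analyzed in that case. Triangular updates also appear in Sanger's rule [3] and in sequential nesting for operator decomposition [4, 5]. We know of no description of the surplus columns of TriOFM in this literature.

Surplus columns have been studied for the ordinary gradient of (1.1). When $-A$ is positive semidefinite of low rank, $O(t^{-2})$ upper bounds and $\Omega(t^{-2})$ lower bounds on the objective hold under suitable initializations [6, 7]. When $A$ is invertible, the gradient flow converges exponentially even if its limit is rank deficient [8, Proposition 17]. We show that triangularization loses this last property.

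The scale of iterated logarithms is classical [9]. It appears in gradient descent for logistic regression on a null set of degenerate data sets [10], and polynomial differential equations have been designed to converge on it [11]. Here it is the generic behavior of an existing eigensolver.

Our proofs borrow the column-by-column induction, and the separate treatment of direction and length, from [2]. Summable errors are handled in the manner of Levinson's theorem and its discrete version [12, 13]. The dimension count uses invariant cones, as in the Hadamard–Perron theorem [14], and a topological shooting argument in the style of Ważewski. All estimates that we need are proved below.

### 1.2 Our Contributions

The following hold for every symmetric $A$ and every $p$, under the bounds on the initial point and the constant stepsize in Assumption 3.1. Repeated and zero eigenvalues are allowed.

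1. Every trajectory converges. Each column converges either linearly or at an exact iterated-logarithm rate, and the limiting directions form nested orthonormal frames (Theorem 3.6).
2. Given the earlier columns, we list the possible behaviors of the next column and find the dimension of each corresponding set of initial vectors (Theorem 3.7).
3. Almost every initial point produces the pattern in the abstract (Theorem 3.8). For $p>q$ and $m\ge1$, this gives the exact leading terms of the error, the objective gap and the residual. All three are sublinear, even for invertible $A$ (Corollary 3.9).

The main difficulty is that a slow column can precede a fast one. Its error is then too large, in norm, for the estimates that the fast column requires. We overcome this by tracking the subspaces in which errors of each size lie.

The results are asymptotic. Their leading constants are explicit, but the constants in the error terms depend on the trajectory.

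### 1.3 Organization

Section 2 recalls TriOFM and introduces the scales. Section 3 states the key lemmas and derives the theorems from them. Section 4 proves the two main lemmas, and Section 5 gives examples. Two elementary proofs are deferred to the appendices.

## 2 TriOFM Revisit

Table 1 collects the notation. Unmarked norms are Euclidean or spectral norms, and all projectors are orthogonal.

| Notation | Explanation |
|---|---|
| $\lambda_1\le\dots\le\lambda_n$ | Eigenvalues of $A$. |
| $q$, $m$ | Numbers of negative and of nonpositive eigenvalues. |
| $p$ | Number of columns, with no upper bound. |
| $\rho$ | Spectral norm of $A$. |
| $A_+$ | $A$ with its negative eigenvalues replaced by zero. |
| $x_i^{(t)}$ | Column $i$ of the iterate $X^{(t)}$. |
| $\ell_k(t)$ | $\ell_1=t$ and $\ell_{k+1}=\log\ell_k$. |
| $w_k(t)$ | $w_0=1$ and $w_k=1/(\ell_1\cdots\ell_k)$. |
| $\mu_k(t)$ | $\mu_0=0$ and $\mu_k=w_1+\dots+w_k$. |

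*Table 1: Notations.*

With a constant stepsize $\alpha>0$, TriOFM is the iteration
$$X^{(t+1)}=X^{(t)}-\alpha g(X^{(t)}),\qquad g(X)=AX+X\,\mathrm{triu}(X^\top X),\tag{2.1}$$
where $\mathrm{triu}$ keeps the upper triangle, including the diagonal. Column by column, it reads
$$x_i^{(t+1)}=\big(I-\alpha B_i^{(t)}-\alpha\|x_i^{(t)}\|^2I\big)x_i^{(t)},\qquad B_i^{(t)}=A+\sum_{j<i}x_j^{(t)}\big(x_j^{(t)}\big)^\top.\tag{2.2}$$
We quote the known global result for comparison only.

**Theorem 2.1** (from [2], where simplicity of the eigenvalues is implicit). *Let $p\le q$ and $\lambda_1<\dots<\lambda_q$. Put $R_i=2^{i-1}\sqrt{3\rho}$ and let $\alpha\le1/(10R_p^2)$. For almost every initial point with $\|x_i^{(0)}\|\le R_i$, each $x_i^{(t)}$ converges to an eigenvector for $\lambda_i$ of length $\sqrt{-\lambda_i}$.*

The functions $\ell_k,w_k,\mu_k$ are used only for large $t$, and we usually omit their argument. For $k\ge1$ they satisfy
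$$\ell_k'=w_{k-1}=w_k\ell_k,\qquad w_k'=-\mu_kw_k.\tag{2.3}$$
Fix any $c\in(0,1/2)$ and define the error scales
$$\varepsilon_0=e^{-\gamma t},\qquad \varepsilon_k=\ell_k^{-c}\quad(k\ge1).$$
The number $\gamma>0$ may depend on the trajectory and may be decreased finitely many times. Thus an error $O(\varepsilon_0)$ means linear convergence. The next lemma is proved in Appendix A.

**Lemma 2.2.** *The following hold as $t\to\infty$.*

*(a) If $k\le l$, then $\varepsilon_k=O(\varepsilon_l)$ and $w_k\varepsilon_k=O(w_l\varepsilon_l)$. For all $k$ and $l$, $w_k\varepsilon_k=o(w_l)$.*

*(b) We have $\sum_tw_k=\infty$ and $\sum_{\tau\ge t}w_k(\tau)\varepsilon_k(\tau)=O(\varepsilon_k)$. For $k\ge1$ and a fixed large $T$,*
$$\sum_{\tau=T}^{t-1}w_{k-1}(\tau)=\ell_k+O(1),\qquad \sum_{\tau=T}^{t-1}w_{k-1}(\tau)\varepsilon_k(\tau)=O(\ell_k\varepsilon_k).$$

*(c) $w_k(t+1)/w_k(t)=1-\mu_k+O(t^{-2})$.*

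*(d) Let $\eta_t\ge0$ satisfy $\eta_{t+1}\le(1-\theta w_k)\eta_t+Cw_k\varepsilon_k$ for large $t$. Suppose that $0<\theta<1$, and that $\theta>c$ if $k\ge1$. Then $\eta_t=O(\varepsilon_k)$.*

## 3 Asymptotic Analysis of TriOFM

We begin with an informal explanation. A converged column moves its eigenvalue to exactly zero. After $q$ columns, the next one therefore sees $A_+$, which has an $m$-dimensional kernel. If several columns lie along one kernel direction, their squared lengths follow, in continuous time,
$$\dot y_k=-2\alpha(y_1+\dots+y_k)\,y_k.$$
By (2.3), $y_k=w_k/(2\alpha)$ is an exact solution. Each column in a direction thus damps the next one by a further logarithm. A generic column chooses the least damped direction available, so all $m$ directions are filled once before any is filled twice.

We now make this precise.

**Assumption 3.1.** There are numbers $R_1,\dots,R_p>0$ such that
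$$R_i^2\ge\rho,\qquad \|x_i^{(0)}\|\le R_i,\qquad \alpha\sum_{j=1}^pR_j^2\le\frac16 .$$

The radii and stepsize of Theorem 2.1 satisfy these conditions. Throughout, "almost every" refers to Lebesgue measure on the product of the balls $\|x_i^{(0)}\|\le R_i$.

The lemmas concern a single column driven by a given sequence of symmetric matrices,
$$x^{(t+1)}=\big(I-\alpha B^{(t)}-\alpha\|x^{(t)}\|^2I\big)x^{(t)},\qquad\|x^{(0)}\|\le R,\tag{3.1}$$
where $R>0$ and, for all $t\ge0$,
$$B^{(t)}\succeq-R^2I,\qquad\alpha\|B^{(t)}\|\le\tfrac16,\qquad\alpha R^2\le\tfrac16.\tag{3.2}$$

**Lemma 3.2.** *Assume (3.2). Every solution of (3.1) satisfies $\|x^{(t)}\|\le R$. Any two solutions satisfy $\|x^{(t+1)}-y^{(t+1)}\|\ge\frac13\|x^{(t)}-y^{(t)}\|$. In particular, a solution with $x^{(0)}\neq0$ never vanishes.*

The proof is in Appendix B. The following structure is what passes from one column to the next.

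**Definition 3.3.** The sequence $B^{(t)}$ is *layered* if, for large $t$,
$$B^{(t)}=D^{(t)}+E^{(t)},\qquad D^{(t)}=\widetilde A+\frac1{2\alpha}\sum_{k\ge1}w_k\Pi_k,\tag{3.3}$$
with the following properties. The matrix $\widetilde A$ is symmetric, and $\Pi_0$ is the projector onto its kernel. The projectors $\Pi_0\succeq\Pi_1\succeq\cdots$ vanish from some index $K\ge1$ on. Finally,
$$\|(I-\Pi_k)E^{(t)}\|=O(w_k\varepsilon_k)\qquad\text{for every }k\ge0.\tag{3.4}$$

For large $t$, the eigenprojectors of $D^{(t)}$ do not depend on $t$. We call them *blocks* and assign a *level* to each.

| Block | Eigenvalue of $D^{(t)}$ | Level |
|---|---|---|
| Eigenprojector of $\widetilde A$ for $\lambda<0$ | $\lambda$ | $0$ |
| $\Pi_{k-1}-\Pi_k$, when nonzero | $\mu_{k-1}/(2\alpha)$ | $k\ge1$ |
| Eigenprojector of $\widetilde A$ for $\lambda>0$ | $\lambda$ | $\infty$ |

Number the blocks $P_1,\dots,P_J$ so that their eigenvalues satisfy $d_1(t)<\dots<d_J(t)$ for large $t$. The levels are nondecreasing in this order. A nonzero solution *selects* $P_a$ if $\|P_ax^{(t)}\|/\|x^{(t)}\|\to1$.

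**Lemma 3.4.** *Assume (3.2), and let $B^{(t)}$ be layered. Every nonzero solution of (3.1) selects a block $P_a$. Let $k$ be its level.*

*(i) If $k=\infty$, then $x^{(t)}=O(\varepsilon_0)$.*

*(ii) If $k=0$ and $d_a=\lambda$, then $x^{(t)}=\sqrt{-\lambda}\,v+O(\varepsilon_0)$ for a unit vector $v\in\operatorname{ran}P_a$.*

*(iii) If $1\le k<\infty$, then there is a unit vector $v\in\operatorname{ran}P_a$ such that*
$$x^{(t)}=\sqrt{\frac{w_k}{2\alpha}}\,\big(v+O(\varepsilon_k)\big),\qquad \|(I-\Pi_l)x^{(t)}\|=O(\varepsilon_l)\,\|x^{(t)}\|\quad(0\le l<k).\tag{3.5}$$

**Lemma 3.5.** *Under the same hypotheses, let $a=0$ or let $P_a$ have finite level. Let $Z_a$ consist of the zero vector and the initial vectors whose solutions select a block of index greater than $a$. Then $Z_a$ has Hausdorff dimension $n-\operatorname{rank}(P_1+\dots+P_a)$.*

Both lemmas are proved in Section 4. The first theorem has no exceptional set.

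**Theorem 3.6.** *Under Assumption 3.1, each column $i$ has exactly one level $k_i\in\{0,1,2,\dots,\infty\}$, in the following sense.*

- *Level $0$: $x_i^{(t)}=\sqrt{-\lambda}\,v_i+O(e^{-\gamma t})$, where $v_i$ is a unit eigenvector of $A$ with eigenvalue $\lambda<0$.*
- *Level $k$ with $1\le k<\infty$: for a unit vector $v_i$ and every $c<1/2$,*
$$\sqrt{2\alpha\,\ell_1(t)\cdots\ell_k(t)}\;x_i^{(t)}=v_i+O\big(\ell_k(t)^{-c}\big).$$
- *Level $\infty$: $x_i^{(t)}=O(e^{-\gamma t})$.*

*The vectors $v_i$ of any one finite level are orthonormal. For each $i$, the spaces*
$$V_0^i=\ker A\oplus\operatorname{span}\{v_j:j\le i,\ k_j=0\},\qquad V_k^i=\operatorname{span}\{v_j:j\le i,\ k_j=k\}\quad(k\ge1)$$
*satisfy $V_0^i\supseteq V_1^i\supseteq V_2^i\supseteq\cdots$. The sequence $B_{i+1}^{(t)}$ is layered, with $\Pi_k$ the projector onto $V_k^i$. Its limit $\widetilde A_i$ is zero on $V_0^i$ and agrees with $A$ on the orthogonal complement.*

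*Proof.* If the columns before $i$ remain in their balls, then
$$B_i^{(t)}\succeq A\succeq-R_i^2I,\qquad \|B_i^{(t)}\|\le\rho+\sum_{j<i}R_j^2\le\sum_{j\le i}R_j^2.$$
By Lemma 3.2 and induction, (3.2) therefore holds for every column, with $R=R_i$.

We prove the assertions by a second induction. The constant sequence $B_1^{(t)}=A$ is layered, with $E^{(t)}=0$ and $\Pi_1=0$. Suppose that $B_i^{(t)}$ is layered as stated, and write $x=x_i^{(t)}$. Lemma 3.4 gives the asymptotic form of $x$, where a zero column is assigned level $\infty$. It remains to put $B_{i+1}^{(t)}=B_i^{(t)}+xx^\top$ in the form (3.3).

*Level $\infty$.* Add $xx^\top=O(\varepsilon_0)$ to $E^{(t)}$. Condition (3.4) is preserved by Lemma 2.2(a).

*Level $0$.* Here $v_i$ is an eigenvector of $\widetilde A_{i-1}$ with eigenvalue $\lambda<0$. It is therefore orthogonal to $V_0^{i-1}$ and is an eigenvector of $A$. Set $\widetilde A_i=\widetilde A_{i-1}-\lambda v_iv_i^\top$, which adds $v_iv_i^\top$ to $\Pi_0$. The error changes by $O(\varepsilon_0)$. Enlarging a projector only weakens (3.4), so that condition still holds.

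*Level $1\le k<\infty$.* Here $v_i$ lies in $V_{k-1}^{i-1}$ and is orthogonal to $V_k^{i-1}$. Adding $v_iv_i^\top$ to $\Pi_k$ keeps the projectors nested. The error changes by
$$F=xx^\top-\frac{w_k}{2\alpha}v_iv_i^\top.$$
For $l\ge k$, the first estimate in (3.5) gives $\|F\|=O(w_k\varepsilon_k)=O(w_l\varepsilon_l)$. For $l<k$ we have $(I-\Pi_l)v_i=0$, so the second estimate gives
$$\|(I-\Pi_l)F\|=\|(I-\Pi_l)x\|\,\|x\|=O(w_k\varepsilon_l)=O(w_l\varepsilon_l).$$
Thus (3.4) holds at every index, and the induction is complete. ∎

**Theorem 3.7.** *Under Assumption 3.1, fix any first $i-1$ initial columns and put $n_k=\dim V_k^{i-1}$. The table below lists the outcomes that occur for column $i$. The vectors $x_i^{(0)}$ in the ball of radius $R_i$ that produce a given outcome form a set of Hausdorff dimension $n$ minus the stated codimension.*

| Outcome | Occurs exactly when | Codimension |
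|---|---|---|
| Level $0$ with eigenvalue $\lambda$ | $\lambda$ is a negative eigenvalue of $\widetilde A_{i-1}$ | Number of eigenvalues of $\widetilde A_{i-1}$ below $\lambda$, with multiplicity |
| Level $k$, $1\le k<\infty$ | $n_{k-1}>n_k$ | $m-n_{k-1}$ |
| Level $\infty$ | Always | $m$ |

*Proof.* The outcomes of finite level correspond to the blocks of finite level of $B_i^{(t)}$. The set selecting such a block $P_a$ is $Z_{a-1}\setminus Z_a$. By Lemma 3.5, $Z_a$ has smaller dimension than $Z_{a-1}$. The difference is thus nonempty and has codimension $\operatorname{rank}(P_1+\dots+P_{a-1})$.

The blocks of level $0$ have total rank $m-n_0$. Those of levels $1,\dots,k-1$ have total rank $n_0-n_{k-1}$. This gives the first two rows. The third row describes $Z_a$ when $a$ is the number of blocks of finite level, and these blocks have total rank $m$. ∎

For nonsingular $A$, the two theorems have a combinatorial reading. Write each index $i$ of finite level in row $k_i$, in increasing order. The nesting says that the row lengths are nonincreasing at every stage. The result is therefore a standard Young tableau on these indices, with rows of length at most $q$. By Theorem 3.7, every such tableau occurs. The generic one is filled row by row.

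**Theorem 3.8.** *Under Assumption 3.1, the following hold for almost every initial point.*

*(i) Each column $i\le\min(p,q)$ has level $0$, with eigenvalue $\lambda_i$.*

*(ii) If $m\ge1$, each column $i$ with $q<i\le p$ has level $\lceil(i-q)/m\rceil$. The vectors $v_i$ of each positive level are orthonormal in $\ker A_+$. They form a basis of $\ker A_+$ when that level has $m$ columns.*

If $m=0$, all columns have level $\infty$ by Theorem 3.7.

*Proof.* For any fixed earlier columns, Theorem 3.7 shows that column $i$ selects the first block $P_1$ outside a null set, provided $m\ge1$. The set of initial matrices with prescribed finite levels and limiting lengths is Borel, since it is defined by limits of continuous functions. Fubini's theorem and induction show that, almost everywhere, every column selects its first block.

For $i\le q$, the smallest eigenvalue of $\widetilde A_{i-1}$ is then $\lambda_i$, which proves (i). If $p>q$, we obtain $\widetilde A_q=A_+$ and $V_0^q=\ker A_+$, a space of dimension $m$. From then on, the first block is $\Pi_{k-1}-\Pi_k$, where $k$ is the least index with $\Pi_k\ne\Pi_0$. Level $k$ therefore receives $m$ columns before level $k+1$ receives any. ∎

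Part (i) extends Theorem 2.1 to repeated eigenvalues. Part (ii) determines the cost of overestimating $q$.

**Corollary 3.9.** *Under Assumption 3.1, let $p>q$, $m\ge1$ and $\nu=\min(p-q,m)$. For almost every initial point, $X^{(t)}$ tends to a global minimizer $X^*$ of $f$, and*
$$\|X^{(t)}-X^*\|_F^2\sim\frac{\nu}{2\alpha t},\qquad f(X^{(t)})-f(X^*)\sim\frac{\nu}{(2\alpha t)^2},\qquad \|g(X^{(t)})\|_F^2\sim\frac{\nu}{(2\alpha t)^3}.$$

*Proof.* The limit satisfies $A+X^*(X^*)^\top=A_+$. It is a minimizer because $\|A+S\|_F\ge\|A_+\|_F$ for all $S\succeq0$. Exactly $\nu$ columns have level $1$, and all other columns converge faster. This gives the first formula.

For the second, apply (3.3) to $B_{p+1}^{(t)}$. By (3.4) with $k=K$ and Lemma 2.2(a), we have $E^{(t)}=o(w_1)$. Hence
$$N:=A+X^{(t)}(X^{(t)})^\top-A_+=\frac{w_1}{2\alpha}\Pi_1+o(w_1).$$
Since $A_+\Pi_0=0$, condition (3.4) also gives $\operatorname{tr}(A_+N)=O(\varepsilon_0)$. The objective gap equals $2\operatorname{tr}(A_+N)+\|N\|_F^2$, and the formula follows.

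For the third, column $i$ of $g$ is $(x_i^{(t)}-x_i^{(t+1)})/\alpha$, which is $O(\varepsilon_0)$ for $i\le q$. For $i>q$ it equals
$$A_+x_i+\frac{w_1}{2\alpha}\Pi_1x_i+\|x_i\|^2x_i+o(w_1)\|x_i\|,$$
where $\Pi_1$ now belongs to $B_i^{(t)}$. The first term is $O(\varepsilon_0)$ by (3.5). At level $1$ we have $\Pi_1x_i=o(\|x_i\|)$, so the norm of the column is asymptotic to $(2\alpha t)^{-3/2}$. At higher levels it is $O(w_1\sqrt{w_2})=o(t^{-3/2})$. ∎

In this setting, a residual tolerance $\mathrm{tol}$ is reached after asymptotically $\nu^{1/3}\,\mathrm{tol}^{-2/3}/(2\alpha)$ iterations, as $\mathrm{tol}\to0$. For nonsingular $A$, the slowdown can be removed by overweighting the deflation term, a familiar device in penalty methods for excited states [15].

**Corollary 3.10.** *Let $A$ be nonsingular, $p\ge q$ and $\beta>1$. In (2.2), replace $B_i^{(t)}$ by $A+\beta\sum_{j<i}x_j^{(t)}(x_j^{(t)})^\top$. Suppose Assumption 3.1 holds with $\beta\alpha$ in place of $\alpha$. Then every trajectory converges linearly. For almost every initial point, the limit is $(\sqrt{-\lambda_1}v_1,\dots,\sqrt{-\lambda_q}v_q,0,\dots,0)$, where the $v_i$ are orthonormal and $Av_i=\lambda_iv_i$.*

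*Proof.* Condition (3.2) holds as before. A column of level $0$ now moves its eigenvalue $\lambda$ to $(1-\beta)\lambda>0$. By induction and Lemma 3.4, each $B_i^{(t)}$ is a nonsingular constant matrix plus $O(\varepsilon_0)$. It is therefore layered with $\Pi_0=0$, and only levels $0$ and $\infty$ occur. The generic limit follows from Lemma 3.5 and Fubini's theorem, as in Theorem 3.8. ∎

## 4 Proofs of Lemmas

Throughout this section $t$ is large, and we often drop the superscript $(t)$. We first record some consequences of Definition 3.3.

Taking $k=K$ in (3.4) and using Lemma 2.2 gives
$$\sum_t\|E^{(t)}\|<\infty,\qquad\|E^{(t)}\|=o(w_l)\quad\text{for every }l.\tag{4.1}$$
Put $S_a=P_1+\dots+P_a$, and let $P_+$ be the sum of the blocks of level $\infty$. If $P_a$ has finite level $k$, then $S_a\preceq I-\Pi_k$. Also $P_+\preceq I-\Pi_0$. Since $E$ is symmetric,
$$\|S_aE\|=\|ES_a\|=O(w_k\varepsilon_k),\qquad\|P_+E\|=O(\varepsilon_0).\tag{4.2}$$
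By the table of blocks, there is $\delta_0\in(0,\frac12]$ such that, for $a<J$,
$$\alpha(d_{a+1}-d_a)\ge\begin{cases}w_k/2&\text{if }P_a\text{ has level }k,\ 1\le k<\infty,\\ \delta_0&\text{otherwise.}\end{cases}\tag{4.3}$$
In either case the gap is at least $\delta_0w_K$.

For a solution of (3.1), put $r_t=\|x^{(t)}\|$ and $\sigma_a=1-\alpha d_a-\alpha r_t^2$. By (3.2) and (4.1), we have $\sigma_a\in[\frac12,2]$ from some time on, and this time does not depend on the solution. The iteration becomes
$$P_ax^{(t+1)}=\sigma_aP_ax-\alpha P_aEx.\tag{4.4}$$

### 4.1 Proof of Lemma 3.4

We show first that a block is selected, then that the direction converges, and finally we determine the length.

#### 4.1.1 Selection of a block

Fix $1\le a<J$. Put $\phi_t=\|S_ax\|^2/r_t^2$ and $\hat x=(I-\alpha D-\alpha r_t^2I)x$. We have
$$\|S_a\hat x\|\ge\sigma_a\|S_ax\|,\qquad \|(I-S_a)\hat x\|\le\sigma_{a+1}\|(I-S_a)x\|.$$
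Consequently,
$$\frac{\|S_a\hat x\|^2}{\|\hat x\|^2}\ge\frac{\sigma_a^2\phi_t}{\sigma_a^2\phi_t+\sigma_{a+1}^2(1-\phi_t)}\ge\phi_t+\frac{\sigma_a-\sigma_{a+1}}{\sigma_a}\,\phi_t(1-\phi_t).$$
Moreover, $x^{(t+1)}=\hat x-\alpha Ex$ and $\|\hat x\|\ge r_t/2$. The unit vectors along $x^{(t+1)}$ and $\hat x$ thus differ by $O(\|E\|)$. With (4.3), this gives
$$\phi_{t+1}\ge\phi_t+\tfrac12\delta_0w_K\,\phi_t(1-\phi_t)-C\|E^{(t)}\|.$$
The bounded sequence $\phi_t-C\sum_{\tau\ge t}\|E^{(\tau)}\|$ is therefore nondecreasing. So $\phi_t$ converges, and $\sum_tw_K\phi_t(1-\phi_t)<\infty$. Since $\sum_tw_K=\infty$, the limit is $0$ or $1$.

These limits are nondecreasing in $a$, and the corresponding limit for $a=J$ is $1$. The first index with limit $1$ is the selected block. From now on $a$ denotes this index, $k$ its level, and $s_t=\|P_ax^{(t)}\|$. Thus $r_t/s_t\to1$.

If $k=\infty$, then $d_a$ is a positive constant. By (4.4), $s_{t+1}\le(1-\alpha d_a+o(1))s_t$, which proves (i). In the rest of the proof, $k$ is finite.

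#### 4.1.2 Convergence of the direction

By (4.2) and (4.4), $P_ax^{(t+1)}=\sigma_aP_ax+O(w_k\varepsilon_k)s_t$. Hence
$$s_{t+1}=\big(\sigma_a+O(w_k\varepsilon_k)\big)s_t,\tag{4.5}$$
and the unit vectors $P_ax/s_t$ have increments $O(w_k\varepsilon_k)$. By Lemma 2.2(b), there is a unit vector $v\in\operatorname{ran}P_a$ with
$$P_ax/s_t=v+O(\varepsilon_k).$$
It remains to bound the other components.

*Earlier blocks.* Let $b<a$, and let $l\le k$ be the level of $P_b$. Put $\eta_t=\|P_bx\|/s_t$, so that $\eta_t\to0$. By (4.3), (4.5) and Lemma 2.2(a), we have $s_{t+1}\le\sigma_bs_t$. By (4.2) and (4.4),
$$\|P_bx^{(t+1)}\|\ge\sigma_b\|P_bx\|-Cw_l\varepsilon_ls_t.$$
Dividing gives $\eta_{t+1}\ge\eta_t-2Cw_l\varepsilon_l$. We sum this inequality from $t$ to infinity and use $\eta_t\to0$ to obtain
$$\|P_bx\|=O(\varepsilon_l)\,s_t.\tag{4.6}$$

*Later blocks.* Suppose $a<J$. Put $Q=I-S_a$, and now let $\eta_t=\|Qx\|/s_t$. Splitting $Ex=EQx+ES_ax$ gives
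$$\|Qx^{(t+1)}\|\le(\sigma_{a+1}+\alpha\|E\|)\|Qx\|+\alpha\|ES_a\|\,r_t.$$
With (4.1), (4.2) and (4.5), we obtain
$$\eta_{t+1}\le\Big(\frac{\sigma_{a+1}}{\sigma_a}+o(w_k)\Big)\eta_t+Cw_k\varepsilon_k.$$
If $k=0$, then $\sigma_{a+1}/\sigma_a\le1-\delta_0/2$. If $k\ge1$, then $\sigma_a\le1$, and so $\sigma_{a+1}/\sigma_a\le1-w_k/2$. Since $c<1/2$, Lemma 2.2(d) applies in both cases and yields
$$\|Qx\|=O(\varepsilon_k)\,s_t.\tag{4.7}$$

*Blocks of level $\infty$.* Their multipliers are smaller than $\sigma_a$ by at least a positive constant. By (4.2), (4.4) and (4.5), the ratio $\eta_t=\|P_+x\|/s_t$ satisfies $\eta_{t+1}\le(1-\theta)\eta_t+C\varepsilon_0$ for some $\theta\in(0,1)$. Hence
$$\|P_+x\|=O(\varepsilon_0)\,s_t.\tag{4.8}$$

Estimates (4.6) and (4.7) now give
$$x^{(t)}=s_t\big(v+O(\varepsilon_k)\big),\qquad r_t^2=s_t^2\big(1+O(\varepsilon_k)\big).\tag{4.9}$$
For $l<k$, the projector $I-\Pi_l$ is the sum of $P_+$ and the blocks of level at most $l$. The latter all precede $P_a$. Thus (4.6) and (4.8) prove the second estimate in (3.5).

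#### 4.1.3 Asymptotics of the length

*Level $0$.* This case follows the length argument of [2]. Put $s_*=\sqrt{-d_a}$, which is at most $R$ by (3.2). By (4.5) and (4.9),
$$s_{t+1}=\big(1+\alpha(s_*^2-s_t^2)+O(\varepsilon_0)\big)s_t.$$
For large $t$, the factor exceeds $1$ whenever $s_t^2\le s_*^2/2$, and it is always at least $1/3$. So $s_t$ is bounded below by a positive constant. Rewrite the recursion as
$$s_{t+1}-s_*=\big(1-\alpha s_t(s_t+s_*)\big)(s_t-s_*)+O(\varepsilon_0).$$
The factor here is at least $2/3$ and is bounded above by a constant less than $1$. Lemma 2.2(d) gives $s_t=s_*+O(\varepsilon_0)$. Together with (4.9), this proves (ii).

*Level $k\ge1$.* Now (4.5) reads $s_{t+1}=(1-\kappa_t)s_t$, where
$$\kappa_t=\tfrac12\mu_{k-1}+\alpha r_t^2+O(w_k\varepsilon_k)<1.$$
Put $u_t=1/(2\alpha s_t^2)$. The inequality $(1-\kappa)^{-2}\ge1+2\kappa$ and the bound $r_t\ge s_t$ give
$$u_{t+1}\ge(1-Cw_k\varepsilon_k)u_t+1.$$
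Since $w_k\varepsilon_k$ is summable, $u_t$ grows at least linearly. Thus $r_t^2=O(1/t)$ and $\kappa_t=O(1/t)$.

We may therefore expand $(1-\kappa_t)^{-2}=1+2\kappa_t+O(t^{-2})$. Using (4.9) and $t^{-2}=O(w_k\varepsilon_k)$, we get
$$u_{t+1}=\big(1+\mu_{k-1}+O(w_k\varepsilon_k)\big)u_t+1+O(\varepsilon_k).$$
By Lemma 2.2(c), the substitution $\psi_t=w_{k-1}(t)u_t$ cancels the term $\mu_{k-1}$:
$$\psi_{t+1}=\big(1+O(w_k\varepsilon_k)\big)\psi_t+w_{k-1}\big(1+O(\varepsilon_k)\big).\tag{4.10}$$
The summability of $w_k\varepsilon_k$ and Lemma 2.2(b) give $\psi_t=O(\ell_k)$. Insert this bound in (4.10) and use $w_k\ell_k=w_{k-1}$. We find
$$\psi_{t+1}-\psi_t=w_{k-1}\big(1+O(\varepsilon_k)\big).$$
A second use of Lemma 2.2(b) yields $\psi_t=\ell_k(1+O(\varepsilon_k))$. Equivalently,
$$2\alpha s_t^2=w_k\big(1+O(\varepsilon_k)\big).$$
Together with (4.9), this proves (iii). ∎

### 4.2 Proof of Lemma 3.5

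The set $Z_0$ is the whole ball, and $Z_J=\{0\}$. So let $0<a<J$, and let $k$ be the level of $P_a$. Put $P=S_a$ and $Q=I-P$. Write $\Phi_T$ for the polynomial map $x^{(0)}\mapsto x^{(T)}$. We must show that $Z_a$ has dimension $\operatorname{rank}Q$.

#### 4.2.1 Upper bound

We first find a constant $\delta\in(0,\delta_0]$ with the following property. For every $\theta>0$, each solution starting in $Z_a$ eventually satisfies
$$\|Px\|\le\theta\sqrt{w_k},\qquad\|x\|\le R\sqrt{w_k},\qquad\alpha\big(d_a+\|x\|^2\big)\le\tfrac12\mu_k-\delta w_k.\tag{4.11}$$

If $k=0$, then $Px\to0$ and $\|x\|\le R$. By Lemma 3.4, $\|x\|^2$ tends either to $0$ or to $-\lambda$ for one of finitely many eigenvalues $\lambda>d_a$. Since $d_a<0$, a suitable $\delta$ exists.

If $k\ge1$, the solution is zero or has level greater than $k$. So $\|x\|^2=o(w_k)$ by Lemma 3.4. Since $\alpha d_a=\frac12\mu_k-\frac12w_k$, the choice $\delta=\min(\delta_0,1/4)$ works.

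Fix $\theta$ by $4\alpha\theta R=\delta/20$. Let $Z_{a,T}$ be the set of points of $Z_a$ whose solutions satisfy (4.11) for all $t\ge T$. These sets increase to $Z_a$. It suffices to bound their dimension for large $T$.

Take two distinct solutions $x,y$ starting in $Z_{a,T}$. Put
$$z=x-y,\qquad h=x+y,\qquad \bar r^2=\tfrac12\big(\|x\|^2+\|y\|^2\big).$$
The identity
$$\|x\|^2x-\|y\|^2y=\big(\bar r^2I+\tfrac12hh^\top\big)z\tag{4.12}$$
gives $z^{(t+1)}=(M+\Delta)z$, where
$$M=I-\alpha D-\alpha\bar r^2I-\tfrac\alpha2Qhh^\top Q,\qquad\Delta=-\alpha E-\tfrac\alpha2\big(hh^\top-Qhh^\top Q\big).$$
For large $T$ and all $t\ge T$, (4.1) and (4.11) imply
$$\|\Delta\|\le\alpha\|E\|+\alpha\|Ph\|\,\|h\|\le\delta w_k/10.$$

The matrix $M$ is symmetric and commutes with $P$. Put $\bar\sigma=1-\alpha d_a-\alpha\bar r^2$. On $\operatorname{ran}P$, the eigenvalues of $M$ are at least $\bar\sigma$. On $\operatorname{ran}Q$, they are at most $\bar\sigma-\delta w_k$ by (4.3), and at least $\frac13-\alpha\|E\|>0$ by (3.2).

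Suppose that $\|Qz\|\le\|Pz\|$ at some time $t\ge T$. Then $\|z\|\le2\|Pz\|$, and
$$\|Pz^{(t+1)}\|\ge\big(\bar\sigma-\tfrac15\delta w_k\big)\|Pz\|,\qquad\|Qz^{(t+1)}\|\le\big(\bar\sigma-\tfrac45\delta w_k\big)\|Pz\|.$$
The inequality $\|Qz\|\le\|Pz\|$ therefore persists. Also $Pz\ne0$, because $z\ne0$ by Lemma 3.2.

By (4.11), $\bar\sigma\ge1-\frac12\mu_k+\delta w_k$. By Lemma 2.2(c),
$$\sqrt{w_k(t+1)/w_k(t)}=1-\tfrac12\mu_k+O(t^{-2}).$$
So, for large $T$, the quotient $\|Pz\|/\sqrt{w_k}$ grows at each step by a factor of at least $1+\delta w_k/2$. Since $\sum_tw_k=\infty$, it is unbounded. But (4.11) bounds it by $2\theta$, a contradiction.

The required size of $T$ does not depend on the pair of solutions. Hence $\|Pz^{(T)}\|<\|Qz^{(T)}\|$ for all such pairs, and Lemma 3.2 gives
$$\|z^{(0)}\|\le2\cdot3^T\|Qz^{(T)}\|.$$
Thus $Q\Phi_T$ is injective on $Z_{a,T}$, with a Lipschitz inverse. The set $Z_{a,T}$ is a Lipschitz image of a subset of $\operatorname{ran}Q$, so its dimension is at most $\operatorname{rank}Q$.

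#### 4.2.2 Lower bound

Consider the cone $\mathcal C=\{x\ne0:\|Qx\|\le\|Px\|\}$. If a solution lies in $\mathcal C$ at a large time $t$, then (4.4) gives
$$\langle Px^{(t+1)},Px\rangle\ge(\sigma_a-2\alpha\|E\|)\|Px\|^2,\qquad\|Qx^{(t+1)}\|\le(\sigma_{a+1}+2\alpha\|E\|)\|Px\|.$$
By (4.1) and (4.3), there is a time $T$, independent of the solution, such that for $t\ge T$,
$$x^{(t)}\in\mathcal C\quad\Longrightarrow\quad x^{(t+1)}\in\mathcal C\ \text{ and }\ \langle Px^{(t+1)},Px^{(t)}\rangle>0.\tag{4.13}$$

The map $\Phi_T$ fixes $0$, and its derivative there is a product of the invertible matrices $I-\alpha B^{(t)}$. The image of the initial ball therefore contains a neighborhood of $0$. For every small nonzero $\xi\in\operatorname{ran}Q$, it contains the disc
$$\{\zeta+\xi:\ \zeta\in\operatorname{ran}P,\ \|\zeta\|\le\|\xi\|\}.$$

For $t\ge T$, define $\Psi_t(\zeta)=Px^{(t)}$, where $x^{(T)}=\zeta+\xi$. On the sphere $\|\zeta\|=\|\xi\|$ we have $x^{(T)}\in\mathcal C$. By (4.13), the straight-line homotopy from $\Psi_t$ to $\Psi_{t+1}$ has no zero on that sphere. Since $\Psi_T$ is the identity, each $\Psi_t$ has Brouwer degree one and so has a zero $\zeta_t$.

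The solution through $\zeta_t+\xi$ is outside $\mathcal C$ at time $t$. By (4.13), it is outside $\mathcal C$ at all times from $T$ to $t$. Let $\zeta$ be a limit point of $(\zeta_t)$. By continuity, the solution through $\zeta+\xi$ satisfies $\|Px^{(t)}\|\le\|Qx^{(t)}\|$ for all $t\ge T$. It is nonzero, so by Lemma 3.4 it selects a block of index greater than $a$.

We have shown that $Q\Phi_T(Z_a)$ contains a neighborhood of $0$ in $\operatorname{ran}Q$. Since $Q\Phi_T$ is Lipschitz on the ball, $Z_a$ has dimension at least $\operatorname{rank}Q$. ∎

## 5 Examples

The higher scales separate too slowly for a direct numerical test, so we illustrate the results analytically. Assumption 3.1 is in force in each example.

**A one-by-one matrix.** Let $A=(-1)$, and let all entries of $X^{(0)}$ be nonzero. There is only one block at each stage, so column $i$ has level $i-1$:
$$x_1^2\to1,\qquad x_2^2\sim\frac1{2\alpha t},\qquad x_3^2\sim\frac1{2\alpha t\log t},\qquad x_4^2\sim\frac1{2\alpha t\log t\,\log\log t},\qquad\dots$$
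The untriangularized iteration for the same problem is $X\mapsto(1+\alpha-\alpha\|X\|_F^2)X$. It converges linearly, by the level $0$ argument of Section 4.1.3. The whole hierarchy is therefore caused by triangularization.

**All patterns for three columns.** Let $A=-I_3$ and $p=3$, with nonzero initial columns. Exactly four patterns occur, one for each standard Young tableau of size three.

| Levels | Rows of the tableau | Codimensions for columns 1, 2, 3 |
|---|---|---|
| $(0,0,0)$ | 1 2 3 | $0,0,0$ |
| $(0,0,1)$ | 1 2 / 3 | $0,0,1$ |
| $(0,1,0)$ | 1 3 / 2 | $0,2,0$ |
| $(0,1,2)$ | 1 / 2 / 3 | $0,2,2$ |

In the third pattern, column 3 converges linearly although the matrix driving it converges only at rate $1/t$. This is the situation for which the directional bounds (3.4) are needed.

**The error exponent.** Let $A=0$ and $n=p=2$. Take $x_1^{(0)}\neq0$ on the first axis. Write $x_2^{(t)}=(a_t,b_t)^\top$, with $a_0b_0\ne0$. Then
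$$\frac{a_{t+1}}{b_{t+1}}=\Big(1-\frac{\alpha\|x_1\|^2}{1-\alpha\|x_2\|^2}\Big)\frac{a_t}{b_t}=\Big(1-\frac1{2t}+O(t^{-1-c})\Big)\frac{a_t}{b_t}.$$
So $|a_t/b_t|$ has exact order $t^{-1/2}$, and column 2 has level $1$. At this level, the error estimate of Theorem 3.6 thus fails for every $c>1/2$.

## Appendix A Proof of Lemma 2.2

(a) For $k\ge1$, every product of powers of $\ell_{k+1},\dots,\ell_l$ is $o(\ell_k^c)$. Every product of powers of $\ell_1,\dots,\ell_l$ is $o(e^{\gamma t})$. These facts give all assertions with $k<l$. For $l\le k$, we have $w_k\varepsilon_k=o(w_k)$ and $w_k=O(w_l)$.

(b) All summands are eventually nonincreasing, so we may compare the sums with integrals. The case $k=0$ is immediate. For $k\ge1$, (2.3) shows that $w_k$, $w_k\varepsilon_k$, $w_{k-1}$ and $w_{k-1}\varepsilon_k$ have the respective antiderivatives
$$\log\ell_k,\qquad-\ell_k^{-c}/c,\qquad\ell_k,\qquad\ell_k^{1-c}/(1-c).$$

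(c) Use $(\log w_k)'=-\mu_k$, together with $\mu_k=O(1/t)$ and $\mu_k'=O(t^{-2})$.

(d) If $k=0$, decrease $\gamma$ so that $\gamma<\theta$, and put $c_0=\gamma$. If $k\ge1$, put $c_k=c$. The derivative $\varepsilon_k'=-c_kw_k\varepsilon_k$ is increasing, so
$$\varepsilon_k(t+1)\ge(1-c_kw_k)\,\varepsilon_k(t).$$
Choose $L\ge C/(\theta-c_k)$ such that $\eta_T\le L\varepsilon_k(T)$ at some large time $T$. Induction then gives $\eta_t\le L\varepsilon_k(t)$ for all $t\ge T$. ∎

## Appendix B Proof of Lemma 3.2

Suppose $r=\|x^{(t)}\|\le R$. By (3.2), the symmetric matrix $I-\alpha B^{(t)}-\alpha r^2I$ has spectrum in $[\frac23,\,1+\alpha(R^2-r^2)]$. Hence
$$R-\|x^{(t+1)}\|\ge R-\big(1+\alpha(R^2-r^2)\big)r=(R-r)\big(1-\alpha r(R+r)\big)\ge0.$$
This proves the invariance of the ball.

For two solutions, the algebraic identity (4.12) gives
$$x^{(t+1)}-y^{(t+1)}=(I-\alpha B^{(t)}-\alpha H)\big(x^{(t)}-y^{(t)}\big),\qquad H=\bar r^2I+\tfrac12hh^\top.$$
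Since $\|H\|\le3R^2$, we have $\alpha\|B^{(t)}+H\|\le\frac23$. This proves the lower bound on the difference. Taking $y=0$ gives the last assertion. ∎
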